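# The Optimal Accuracy-Speed Tradeoff for Decentralized Composite Optimization in Finite Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents in a network minimize the average of private functions on $\mathbb R^p$. Each function is the sum of a smooth strongly convex part and an agent-specific Lipschitz part accessed through its proximal mapping. Penalty methods converge linearly to a biased point and slow down as the bias is removed. Known lower bounds explain this tradeoff only during roughly the first $p$ iterations. We determine it at all accuracies. For condition number $\kappa\le p^2$, the deterministic oracle complexity of reaching relative distance $\delta$ is $\Theta\big(p\log(1+\frac1{p\delta})+\sqrt\kappa\log\frac1\delta\big)$. For the two-agent problem with penalty parameter $\epsilon$ and strong convexity constant $\mu$, it is $\Theta\big(m\log(1+\frac1{m\delta})\big)$, where $m=\min\{p,(\mu\epsilon)^{-1/2}\}$. The lower bounds come from an adversary guided by a volumetric barrier, and the upper bounds from an accelerated center-of-gravity method. The same adversary shows that Nesterov's method is optimal for smooth strongly convex minimization at arbitrarily high accuracy as soon as $p\ge\sqrt\kappa$. At high accuracy, randomization saves at most a factor $\log p$ on the unpenalized problem.**

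***Index Terms*—Decentralized optimization, composite optimization, penalty methods, proximal oracle, lower bounds**

## I. Introduction

We study the problem

$$x^*=\arg\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\big(f_i(x)+g_i(x)\big)\tag{1}$$

on a connected network of $n\ge2$ agents. Only agent $i$ has access to the smooth function $f_i$ and the nonsmooth convex function $g_i$. We ask how many gradient and proximal evaluations per agent are needed to locate $x^*$ to relative accuracy $\delta$.

Exact methods such as PG-EXTRA [2] and NIDS [3] have sublinear guarantees for (1). Linear rates are available when all agents share one nonsmooth term [4], or under regularity conditions such as polyhedrality [5]. Without such structure, and for well-conditioned $f_i$, accelerated smoothing takes $O(1/\delta)$ iterations [6], [7]. The center-of-gravity method takes $O(p\log(1/\delta))$ iterations [8].

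Penalty methods relax the consensus constraint. Zhang, Liu, So, and Ling [1] introduced the penalty ADMM (PAD) with the aim of making the penalty parameter $\epsilon$ very small at no cost in speed. They proved a bias of $O(\sqrt\epsilon)$ and a linear rate. Their guaranteed contraction factor tends to one as $\epsilon\to0$, yet their experiments, in dimensions 10 and 50, show no slowdown of the primal iterates. This leaves open how fast any method can be in a given dimension.

On the negative side, Woodworth and Srebro [9] proved a lower bound for proximal oracles that reads $\Omega(1/\delta)$ in our notation. Alghunaim, Ryu, Yuan, and Sayed [4] used their construction to rule out dimension-free linear convergence for (1). Related communication bounds appear in [10]. These constructions spend a new dimension on every query, so they stop at about $p$ queries. The fixed-dimension constructions of Nemirovski and Yudin [8] continue indefinitely, but they concern local oracles. A proximal call is not local: with a large step size it nearly minimizes the function to which it is applied.

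This paper gives matching upper and lower bounds, summarized in Table I. Three regimes emerge. When the current relative error is $s$, halving it costs, on average,

$$\Theta\big(\min\{1/s,\ p,\ (\mu\epsilon)^{-1/2}\}\big)$$

iterations. Thus the slowdown caused by a small penalty parameter is unavoidable down to $\mu\epsilon\approx p^{-2}$, and no further slowdown is necessary below that threshold. In particular, the best exact linear rate with agent-specific nonsmooth terms is $1-\Theta(1/p)$.

**TABLE I.** Iteration bounds for well-conditioned smooth parts, with $m=\min\{p,(\mu\epsilon)^{-1/2}\}$

| Source | Problem | Bound | Dimension |
|---|---|---|---|
| Smoothing [6], [7] | exact | $O(1/\delta)$ | any |
| Center of gravity [8] | exact | $O(p\log(1/\delta))$ | any |
| Lower bounds [4], [9] | exact | $\Omega(1/\delta)$ | $p\gtrsim1/\delta$ |
| Theorem 3(a) | exact | $\Theta(p\log(1+1/(p\delta)))$ | $p\ge8$ |
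| Theorem 3(b) | penalized, two agents | $\Theta(m\log(1+1/(m\delta)))$ | $p\ge8$ |

### A. Paper Organization

Section II fixes the model and develops the algorithm. Section III states and discusses the complexity bounds, and Section IV concludes. All proofs are in the Appendix.

### B. Notations

Norms are Euclidean for vectors and spectral for matrices, and $t_+=\max\{t,0\}$. The projection onto a subspace $\mathcal U$ is $P_{\mathcal U}$. The letters $c,C$, and the constants hidden in $O$, $\Omega$, and $\Theta$, are positive absolute constants.

The Moreau envelope of a convex function $g$ is

$$g^t(z)=\min_x\Big\{g(x)+\frac1{2t}\|x-z\|^2\Big\},$$

and the minimizer is $\mathrm{prox}_{tg}(z)$. We use the following standard facts. The proximal mapping is nonexpansive. The gradient $\nabla g^t(z)=(z-\mathrm{prox}_{tg}(z))/t$ is $1/t$-Lipschitz, and $(g^t)^s=g^{t+s}$. If $g$ is $M$-Lipschitz, then so is $g^t$, and $0\le g-g^t\le tM^2/2$.

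## II. Accelerated Center-of-Gravity Method

The constants in the following assumptions are known to the agents.

**Assumption 1.** *Each $f_i$ is $\mu$-strongly convex and has an $L_i$-Lipschitz gradient, with $\frac1n\sum_iL_i\le\kappa\mu$.*

**Assumption 2.** *Each $g_i:\mathbb R^p\to\mathbb R$ is convex and $M_i$-Lipschitz, with $\frac1n\sum_iM_i\le M$. Moreover, $\|x^*\|\le M/\mu$.*

A point is *$\delta$-accurate* if it is within $\delta M/\mu$ of the solution.

A call to $f_i$ returns its value and gradient at a chosen point. A call to $g_i$ submits any closed proper strongly convex function $\phi$ and returns

$$X=\arg\min\,(g_i+\phi),\qquad V=g_i(X),\qquad Y\in\partial g_i(X)\cap(-\partial\phi(X)).$$

An algorithm must work for every valid choice of $Y$. A *proximal call* has $\phi=\frac1{2t}\|\cdot-z\|^2$, and then $Y$ is unique. Other choices of $\phi$ give subgradients, variable-metric and Bregman steps, and exact ADMM subproblems.

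In one *iteration*, every agent calls each of its two functions once. The deterministic lower bounds allow all these calls, with unlimited computation and communication in between. The upper bounds use only proximal calls to $g_i$.

### A. Penalized Approximation Formulation

Take two agents, $f_i=\frac\mu2\|\cdot\|^2$, $M$-Lipschitz convex $g_i$, and the mixing matrix with all entries $\frac12$. The penalized problem of [1] becomes

$$(x_1^*,x_2^*)=\arg\min_{x_1,x_2}\ \sum_{i=1}^2\Big(\frac\mu2\|x_i\|^2+g_i(x_i)\Big)+\frac1{4\epsilon}\|x_1-x_2\|^2.\tag{2}$$

For $\epsilon=0$ the last term means the constraint $x_1=x_2$, and (2) is an instance of (1).

For $\epsilon>0$, write the last term as $\min_z\sum_i\frac1{2\epsilon}\|x_i-z\|^2$. Put $w=z/(1+\mu\epsilon)$ and $\epsilon'=\epsilon/(1+\mu\epsilon)$. Completing squares shows that (2) is equivalent to minimizing

$$\Phi(w)=\frac{\mu(1+\mu\epsilon)}2\|w\|^2+\frac12\big(g_1^{\epsilon'}(w)+g_2^{\epsilon'}(w)\big).\tag{3}$$

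This function has condition number at most $1+1/(\mu\epsilon)$. Its minimizer $w^*$ satisfies

$$x_i^*=\mathrm{prox}_{\epsilon'g_i}(w^*),\qquad (1+\mu\epsilon)w^*=(x_1^*+x_2^*)/2.\tag{4}$$

### B. Algorithm Development

After smoothing, both (1) and (2) ask for a minimizer of a convex function $F$ with a $\Lambda$-Lipschitz gradient. Suppose a minimizer lies within $R$ of a point $x^{\rm in}$. After $k$ steps, the accelerated gradient method (AGM) satisfies [11, Thm. 4.4]

$$F-\min F\le2\Lambda R^2/k^2.\tag{5}$$

Algorithm 1 takes over at $k=p$ and converges linearly from the level reached in (5).

**Algorithm 1** Accelerated center-of-gravity method

**Require:** Obtain $y^0$ by $p$ steps of AGM from $x^{\rm in}$. Set $U_0=F(y^0)$, $E=4\Lambda R^2/p^2$, and $\ell_0\equiv U_0-E$. Let $\Gamma$ be the Gaussian measure with mean $x^{\rm in}$ and covariance $(R^2/p)I$.

For $j=0,1,\dots$:

1. Let $z^j$ be the centroid of the measure $(U_j-\ell_j(x))_+^p\,\Gamma(dx)$. If this measure is zero, return $y^j$.
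2. Set $x^j=y^j+(z^j-y^j)/p$. Evaluate $F(x^j)$ and $G^j=\nabla F(x^j)$.
3. Set $U_{j+1}=\min\{U_j,\ F(x^j)-\|G^j\|^2/(2\Lambda)\}$. If $U_{j+1}<U_j$, set $y^{j+1}=x^j-G^j/\Lambda$. Otherwise set $y^{j+1}=y^j$.
4. Set $\ell_{j+1}(x)=\max\{\ell_j(x),\ F(x^j)+\langle G^j,x-x^j\rangle-p\|G^j\|^2/(2\Lambda)\}$.

Every agent runs an identical copy. Only Step 2 uses the oracles and the network: it requires one sum of $p+1$ numbers, which can be formed along a spanning tree.

### C. Connection with Existing Methods

Steps 2 and 3 are the linear coupling form of acceleration [12], with a centroid in place of the mirror step. Cutting-plane models have been combined with acceleration before, notably in [13], [14].

Two features give the sharp dependence on $p$. The power $p$ in Step 1 turns a relative decrease of $1/p$ in the gap into a constant loss of mass. The term $p\|G^j\|^2/(2\Lambda)$ in Step 4 lowers each cut, which leaves a region around the minimizer that is wider by a factor $\sqrt p$.

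## III. Complexity Analysis

### A. Convergence of Algorithm 1

**Theorem 1.** *Let $p\ge2$. After $k$ passes through its loop, Algorithm 1 satisfies*

$$F(y^k)-\min F\le\frac{9\Lambda R^2}{p^2}\,e^{-k/(8p)}.$$

*If it stops earlier, it returns a minimizer.*

*Proof.* See Appendix A. □

The prefactor $p^{-2}$ matters. For (1) with $\kappa=1$ and $\delta=1/(p\log p)$, both earlier upper bounds in Table I are of order $p\log p$. Theorem 1 leads to $p\log\log p$.

### B. A Lower Bound for Any Number of Calls

**Theorem 2.** *Let $p\ge8$, $\frac1{8p}\le\gamma\le\frac1{60}$, and $0\le\mu\epsilon\le\gamma^2$. Put $R=\gamma M/\mu$, and fix a deterministic algorithm for (2).*

*(a) If it outputs $\hat x$ after at most $k$ calls, then there are piecewise linear $M$-Lipschitz convex functions $g_1,g_2$ for which $\|x_1^*\|,\|x_2^*\|\le R$ and*

$$\|\hat x-x_1^*\|\ge cR\,e^{-C\gamma k}.$$

*(b) If it runs forever and outputs $\hat x^k$ after $k$ calls, then there is a single pair of $M$-Lipschitz convex functions for which*

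$$\limsup_{k\to\infty}\|\hat x^k-x_1^*\|^{1/k}\ge e^{-C\gamma}.$$

*Proof.* See Appendix B. □

Part (b) shows that instance-dependent prefactors cannot improve the rate.

In the proof, an adversary maintains a candidate primal-dual solution. Each past answer imposes two linear inequalities on it. Before answering an agent, the adversary moves the candidate so that an entire ellipsoid around it can be protected from the new inequalities. It then moves the candidate again, so that it is once more a possible solution.

This costs only a constant in a regularized version of Vaidya's volumetric barrier [15], whereas halving the scale recovers $\Omega(p)$. Dimensions can therefore be reused indefinitely. The idea of moving within a subspace that avoids nearly tight constraints is familiar from discrepancy theory [16].

### C. Optimal Complexity

**Theorem 3.** *There is an absolute constant $\delta_0>0$ such that the following hold for deterministic algorithms, for all $p\ge8$ and $0<\delta\le\delta_0$.*

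*(a) Under Assumptions 1–2 with $1\le\kappa\le p^2$, the optimal worst-case number of iterations for finding a $\delta$-accurate solution of (1) is*

$$\Theta\Big(p\log\Big(1+\frac1{p\delta}\Big)+\sqrt\kappa\log\frac1\delta\Big).$$

*(b) Let $0\le\mu\epsilon\le1/3600$ and $m=\min\{p,(\mu\epsilon)^{-1/2}\}$. The optimal worst-case number of iterations for finding $\delta$-accurate approximations of $x_1^*$ and $x_2^*$ in (2) is*

$$\Theta\Big(m\log\Big(1+\frac1{m\delta}\Big)\Big).$$

*(c) Let $\kappa\ge3601$ and $R>0$. For every method that makes $k$ value and gradient evaluations, there is a smooth strongly convex function on $\mathbb R^p$, with condition number at most $\kappa$ and minimizer of norm at most $R$, on which the distance from the output to the minimizer is at least*

$$cR\exp\big(-Ck/\min\{p,\sqrt\kappa\}\big).$$

*Proof.* See Appendix C. □

On (2), choose the dual step size of PAD as $\alpha=\sqrt{\mu/\epsilon}$ and its primal step size as $1/(2(\mu+\alpha))$. Then [1, Thm. 3] gives the contraction factor $1-\Theta(\sqrt{\mu\epsilon})$. By part (b), this guarantee has the best possible order precisely when $\mu\epsilon\gtrsim p^{-2}$.

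The exponent in part (c) is attained by restarted AGM when $\kappa\le p^2$, and by Algorithm 1 otherwise. The usual quadratic lower bound needs $k\lesssim p$. The fixed-dimension bound in [8, Ch. 7] loses a factor $\log\min\{p,\sqrt\kappa\}$, which part (c) removes.

The hard instances for part (a) use at most two nontrivial agents, which is why the assumptions involve averaged constants. If every $M_i$ must be at most $M$, the lower bound for the first term holds with $\delta$ replaced by $n\delta/2$.

### D. Randomized Algorithms

**Theorem 4.** *Let $p$ be sufficiently large and $\delta\le p^{-88}$. Suppose a randomized algorithm makes at most $k$ proximal calls and, on every instance of (2) with $\epsilon=0$, returns a $\delta$-accurate point with probability at least $2/3$. Then*

$$k\ge c\,\frac{p\log(1/\delta)}{\log p}.$$

*Proof.* See Appendix D. □

The proof nests random linear systems at shrinking scales. The nesting follows the spirit of [8], and the hardness of each system rests on rotational invariance, as in [17], [18]. We do not know whether the factor $\log p$ can be removed.

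## IV. Conclusion

We determined, up to absolute constants, the deterministic oracle complexity of strongly convex composite optimization with agent-specific Lipschitz terms, and of its two-agent penalized form. The penalty parameter acts as a cap of $(\mu\epsilon)^{-1/2}$ on the effective dimension.

The bounds count oracle calls. They do not charge for the centroid computation, and the constants are not optimized. The exact randomized complexity remains open, as does the sharp dependence of the penalized problem on a general mixing matrix.

## Appendix

### A. Proof of Theorem 1

We use two known facts.

- A halfspace containing the centroid of a log-concave probability density has probability at least $1/e$ [19, Lemma 5.12].
- Under a centered Gaussian measure, an intersection of origin-symmetric slabs has probability at least the product of their probabilities [20].

Smoothness gives $F(y^j)\le U_j$. Put $h_j=U_j-\ell_j$ and $Z_j=\int(h_j)_+^p\,d\Gamma$. Then $Z_0=E^p$. Each $h_j$ is concave, so the measure in Step 1 is log-concave.

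*Upper bound on $Z_k$.* Let $D=U_j-U_{j+1}\ge0$. Since $z^j-x^j=(p-1)(x^j-y^j)$, convexity gives

$$\langle G^j,z^j-x^j\rangle\ge(p-1)(F(x^j)-U_j).$$

On the halfspace $\langle G^j,x-z^j\rangle\ge0$ we therefore have

$$\ell_{j+1}(x)\ge p\Big(F(x^j)-\frac{\|G^j\|^2}{2\Lambda}\Big)-(p-1)U_j\ge U_{j+1}-(p-1)D.$$

Thus $h_{j+1}\le(p-1)D$ on this halfspace, while $h_{j+1}\le h_j-D$ everywhere. Averaging these bounds with weights $1/p$ and $1-1/p$ gives $h_{j+1}\le(1-1/p)h_j$ on the halfspace. Hence

$$Z_{j+1}\le\big(1-e^{-1}(1-e^{-1})\big)Z_j\le0.77\,Z_j.$$

*Lower bound on $Z_k$.* Let $x^\circ$ be a minimizer within $R$ of $x^{\rm in}$, and let $\Delta=U_k-\min F$. By (5), $\Delta\le E$ and $\ell_0\le\min F$. Assume $\Delta>0$, and set

$$r=\sqrt{p\Delta/\Lambda},\qquad S=\{u:|\langle G^j,u\rangle|\le r\|G^j\|\text{ for all }j<k\}.$$

Since $r\|G^j\|\le\Delta/2+p\|G^j\|^2/(2\Lambda)$, we have $h_k\ge\Delta/2$ on $x^\circ+S$.

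Let $\Gamma_s$ be the centered Gaussian measure with covariance $s^2I$, and put $\sigma=R/\sqrt p$. Then $r/2=\sigma\sqrt{\Delta/E}\le\sigma$. Using in turn the symmetry of $S$, a pointwise comparison of densities, and the slab inequality, we get

$$\Gamma(x^\circ+S)\ge e^{-p/2}\Gamma_\sigma(S)\ge e^{-p/2}(\Delta/E)^{p/2}\Gamma_{r/2}(S)\ge e^{-p/2}(\Delta/E)^{p/2}\,0.95^k.$$

In particular, $Z_k=0$ forces $\Delta=0$. Comparing the two bounds on $Z_k$ gives

$$(\Delta/E)^{3/2}\le2\sqrt e\,(0.77/0.95)^{k/p}.$$

Therefore $\Delta\le\frac94Ee^{-k/(8p)}$. □

### B. Proof of Theorem 2

*Step 1: Candidates and records.* Multiplying (2) by $\gamma/\mu$, we may assume $\mu=\gamma$, $0\le\epsilon\le\gamma$, and $M=R$. Put $\sigma_1=1$ and $\sigma_2=-1$. For $\xi=(x,y)\in\mathbb R^{2p}$, define

$$x_i(\xi)=x-\sigma_i\epsilon y,\qquad y_i(\xi)=\sigma_iy-\gamma x_i(\xi).$$

These linear maps have norm at most $1.02$. If $y_i(\xi)\in\partial g_i(x_i(\xi))$ for both $i$, then $(x_1(\xi),x_2(\xi))$ satisfies the optimality conditions of (2).

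We have $\langle x_i(\xi),y_i(\xi)\rangle=\sigma_i\langle x,y\rangle-\epsilon\|y\|^2-\gamma\|x_i(\xi)\|^2$. So for $d=(u,\pm u)$ with $\|u\|^2=5$,

$$4\le\|x_i(d)\|^2\le6,\qquad \pm5\sigma_i-15\gamma\le\langle x_i(d),y_i(d)\rangle\le\pm5\sigma_i.\tag{6}$$

A *candidate* is a vector $\zeta=(\xi,a_1,b_1,a_2,b_2)\in\mathbb R^{2p+4}$. Its *excess* for agent $i$ is

$$\omega_i(\zeta)=a_i+b_i-\langle x_i(\xi),y_i(\xi)\rangle.$$

Each answer $(X,V,Y)$ given for $g_i$ is a *record*. It defines two affine functions of $\zeta$, called *slacks*:

$$a_i-V-\langle Y,x_i(\xi)-X\rangle,\qquad b_i+V-\langle y_i(\xi),X\rangle.\tag{7}$$

The records are *consistent* if, for each agent, they are point-value-subgradient triples of one $R$-Lipschitz convex function. Let $\check g_i$ be the supremum of $V+\langle Y,\cdot-X\rangle$ over the records of agent $i$, with $\check g_i=-\infty$ if there are none.

**Lemma 1.** *Suppose the records are consistent, all slacks at $\zeta$ are nonnegative, $\omega_1(\zeta),\omega_2(\zeta)\le0$, and $\|\xi\|\le0.95R$. Then the $R$-Lipschitz convex functions*

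$$g_i=\max\{\check g_i,\ \langle y_i(\xi),\cdot\rangle-b_i\}$$

*reproduce all records, and $x_i^*=x_i(\xi)$.*

*Proof.* At a recorded point, $\check g_i(X)=V$, and the new piece is at most $V$ by the second slack. So $g_i(X)=V$ and $Y\in\partial g_i(X)$, and the record is a valid answer for $g_i$. At $x_i(\xi)$, the first slacks give $\check g_i\le a_i$, while the new piece equals $a_i-\omega_i\ge a_i$. Thus $y_i(\xi)\in\partial g_i(x_i(\xi))$. □

*Step 2: The potential.* For $\xi,d\in\mathbb R^{2p}$, define the bilinear expression

$$J_\xi d=\big(\langle y_i(\xi),x_i(d)\rangle,\ \langle x_i(\xi),y_i(d)\rangle\big)_{i=1,2}\in\mathbb R^4.$$

For a candidate $\zeta$ and a scale $\rho>0$, define the invertible linear map

$$T(d,h)=(\rho d,\ \rho J_\xi d+\rho^2h),\qquad(d,h)\in\mathbb R^{2p}\times\mathbb R^4.$$

If $\zeta'=\zeta+T(d',h')$ and $\zeta''=\zeta+T(d'',h'')$, expansion gives

$$a_i'+b_i''-\langle x_i(\xi'),y_i(\xi'')\rangle=\omega_i(\zeta)+\rho^2\big(h'_{a_i}+h''_{b_i}-\langle x_i(d'),y_i(d'')\rangle\big).\tag{8}$$

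Let $s_1,s_2,\dots$ be the slacks of both agents, and suppose they are positive at $\zeta$. Put

$$v_j=\frac{T^{\mathsf T}\nabla s_j}{s_j(\zeta)},\qquad H=\sum_jv_jv_j^{\mathsf T},\qquad\Psi=\log\det(I+H)\ge0.$$

Then $s_j(\zeta+Tw)=s_j(\zeta)(1+\langle v_j,w\rangle)$. We abbreviate $(d,0)^{\mathsf T}H(d,0)$ as $H[d]$, and set $\eta=1/160$.

**Lemma 2.** *The potential has the following properties.*

*(i) Increasing $a_1$ or $a_2$, or decreasing $\rho$, does not increase $\Psi$.*

*(ii) If $H$ has more than $p-8$ eigenvalues above $\eta$, then halving $\rho^2$ decreases $\Psi$ by at least $\eta p/32$.*

*(iii) Let $\|d\|^2=10$ and $H[d]\le1/4$. Moving to $\zeta\pm T(d,0)$ leaves each slack at least half as large. For one of the two signs, $\Psi$ increases by at most $19$.*

*(iv) Suppose the records are consistent, $\omega_i(\zeta)\ge4\rho^2$, and $\|\xi\|+\rho\le0.95R$. Then any call to $g_i$ has a consistent answer whose slacks are positive at $\zeta$ and which increases $\Psi$ by at most $2\log2$.*

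*Proof.* (i) Increasing $a_i$ does not decrease any slack and leaves $T$ unchanged. Replacing $\rho$ by $t\rho$, with $t\le1$, replaces $H$ by $DHD$, where $D=\mathrm{diag}(tI,t^2I)$. Moreover,

$$\det(I+DHD)=\det(I+H^{1/2}D^2H^{1/2})\le\det(I+t^2H).$$

(ii) Apply this inequality with $t^2=1/2$. At least $p-7\ge p/8$ eigenvalues each contribute a decrease of at least $\log\frac{1+\eta}{1+\eta/2}\ge\eta/4$.

(iii) Put $t_j=\langle v_j,(d,0)\rangle$, so that $\sum_jt_j^2\le1/4$. Slack $j$ is multiplied by $1\pm t_j\ge1/2$.

First keep $T$ fixed, and let $H^\pm=\sum_j(1\pm t_j)^{-2}v_jv_j^{\mathsf T}$. The average of the two numbers $(1\pm t_j)^{-2}$ is at most $1+6t_j^2$. Also $v_j^{\mathsf T}(I+H)^{-1}v_j\le1$. The tangent inequality for the concave function $\log\det$ gives

$$\tfrac12\sum_\pm\log\det(I+H^\pm)\le\Psi+6\sum_jt_j^2\le\Psi+\tfrac32.$$

Choose the better sign.

At the new candidate, $T$ becomes $TS$, where $S(d',h')=(d',h'\pm J_dd')$. The map $S$ is the identity on a subspace of codimension at most four, and $\|J_d\|\le7$. So at most four singular values of $S$ exceed $1$, and none exceeds $8$. Hence $SS^{\mathsf T}\preceq B$ for some $B\succeq I$ with $\det B\le8^8$, and

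$$\det(I+S^{\mathsf T}H^\pm S)\le\det B\,\det(B^{-1}+H^\pm)\le8^8\det(I+H^\pm).$$

Finally, $\frac32+8\log8<19$.

(iv) Let $\mathcal E=\{\zeta+Tw:w^{\mathsf T}(I+H)w\le1\}$. Every such $w$ has $\|w\|\le1$ and $|\langle v_j,w\rangle|\le1$, so all existing slacks are nonnegative on $\mathcal E$. Answer the call using the convex function

$$G(X)=\max\Big\{\check g_i(X),\ \max_{\zeta''\in\mathcal E}\big(\langle y_i(\xi''),X\rangle-b_i''\big)\Big\}.$$

It is $R$-Lipschitz. By the second slacks in (7), it reproduces all earlier records of agent $i$, so consistency is preserved.

For $\zeta',\zeta''\in\mathcal E$, the right side of (8) is at least $(4-2-1.02^2)\rho^2>0$. Together with the first slacks, this gives $G(x_i(\xi'))\le a_i'$ on $\mathcal E$. The new answer $(X,V,Y)$ therefore satisfies, for every $\zeta'\in\mathcal E$,

$$a_i'\ge G(x_i(\xi'))\ge V+\langle Y,x_i(\xi')-X\rangle,\qquad V=G(X)\ge\langle y_i(\xi'),X\rangle-b_i'.$$

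Both new slacks are nonconstant and nonnegative on the full-dimensional ellipsoid $\mathcal E$. They are thus positive at its center, and their vectors $v$ satisfy $v^{\mathsf T}(I+H)^{-1}v\le1$. Adding each one at most doubles $\det(I+H)$. □

*Step 3: The adversary.* Say that the state is *at rest* if all slacks are positive and $\omega_1=\omega_2=-\rho^2$. Start at rest with no records and

$$\xi=0,\qquad\rho^2=\gamma R^2,\qquad a_i=-\rho^2,\qquad b_i=0.$$

Initially $\Psi=0$. A call to $g_i$ is handled by the following *round*.

1. While $H$ has more than $p-8$ eigenvalues above $\eta$, halve $\rho^2$ and raise $a_1,a_2$ to remain at rest. This terminates by Lemma 2(i)–(ii). By eigenvalue interlacing, there is then a subspace $\mathcal F\subset\mathbb R^{2p}$ of dimension at least $p+8$ on which $H[d]\le\eta\|d\|^2$.

2. Choose $d=(u,-\sigma_iu)\in\mathcal F$ with $d\perp\xi$ and $\|u\|^2=5$. Move as in Lemma 2(iii). By (6) and (8), now $\omega_i\ge4\rho^2$.

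3. Answer as in Lemma 2(iv).

4. Choose $d'=(u',\sigma_iu')\in\mathcal F$ with $\|u'\|^2=5$ such that $J_dd'=0$, the vector $d'$ is orthogonal to the current $\xi$, and $(d',0)$ is orthogonal to the two new vectors $v_j$. Move along $d'$ as in Lemma 2(iii).

5. Replace $\rho^2$ by $(1-30\gamma)\rho^2$, and raise $a_1,a_2$ to return to rest.

Item 4 is possible because it imposes seven linear conditions on a space of dimension at least eight. Since $J_dd'=0$, the first move did not change $T(d',0)$. The old slacks are at least half as large as before, and the new ones contribute nothing to $H[d']$. Hence $H[d']\le4\eta\|d'\|^2=1/4$, as Lemma 2(iii) requires.

Item 5 is possible because, by (6) and (8), the terms $\pm5$ from the two moves cancel. Both excesses are then at most $-(1-30\gamma)\rho^2$.

Each move is orthogonal to $\xi$ and adds $10\rho^2$ to $\|\xi\|^2$. So at all times

$$\|\xi\|^2\le20\gamma R^2\sum_{t\ge0}(1-30\gamma)^t=\tfrac23R^2,\qquad\rho\le R/\sqrt{60}.$$

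This gives $\|\xi\|+\rho\le0.95R$, as both lemmas require. It also gives $\|x_i(\xi)\|\le R$.

Items 2–5 raise $\Psi$ by at most $40$. Since $\Psi\ge0$, the first $t$ rounds contain at most $1280t/(\eta p)$ halvings. As $1/p\le8\gamma$ and $30\gamma\le1/2$, throughout those rounds

$$\rho^2\ge\gamma R^2e^{-C\gamma t}.\tag{9}$$

*Step 4: Proof of (a).* After the algorithm outputs $\hat x$, perform $\lceil1/\gamma\rceil$ *idle rounds*. An idle round takes $i=1$, omits item 3, and requires each move direction $d$ also to satisfy $x_1(d)\perp x_1(\xi)-\hat x$. This replaces two linear conditions in item 4 by one, so Step 3 remains valid.

By (6), each idle round adds at least $8\rho^2$ to $\|x_1(\xi)-\hat x\|^2$. By (9), at the end

$$\|x_1(\xi)-\hat x\|^2\ge8R^2e^{-C\gamma(k+\lceil1/\gamma\rceil)}.$$

Lemma 1 supplies a piecewise linear instance with the same transcript and with $x_i^*=x_i(\xi)$.

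*Step 5: Proof of (b).* Run the adversary forever. After call $k=2^j$, perform one idle round for $\hat x^k$, at a scale that we denote by $\rho_j$. Then multiply $\rho$ by $\gamma$ and raise $a_1,a_2$ to remain at rest.

After the idle round, $\|x_1(\xi)-\hat x^k\|\ge\sqrt8\,\rho_j$. All later moves change $x_1(\xi)$ by a total of at most

$$2\sqrt6\,\gamma\rho_j\sum_{t\ge0}(1-15\gamma)^t\le\rho_j/3.$$

The increments of $\zeta$ are summable, so the candidates converge. At the limit all slacks are nonnegative and both excesses vanish. The proof of Lemma 1 applies to countably many records, and gives one instance with $\|\hat x^{2^j}-x_1^*\|\ge\rho_j$ for all $j$.

The argument for (9) gives $\rho_j^2\ge\gamma^{2j+1}R^2e^{-C\gamma(2^j+j+1)}$. Taking roots proves (b). □

### C. Proof of Theorem 3

*Upper bound in (a).* Rescale so that $\mu=M=1$. For $s>0$, let

$$F_s=\frac1n\sum_i\big(f_i+g_i^{s^2/M_i}\big),$$

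leaving $g_i$ unchanged if $M_i=0$. One iteration evaluates $F_s$ and its gradient, which is $(\kappa+s^{-2})$-Lipschitz.

The objective of (1) lies between $F_s$ and $F_s+s^2/2$. By strong convexity, the minimizer of $F_s$ is within $s$ of $x^*$. Likewise, every point with $F_s-\min F_s\le s^2/2$ is within $2s$ of $x^*$.

Given a point within $4s$ of $x^*$, inequality (5) thus produces a point within $2s$ in $\lceil10\sqrt{\kappa+s^{-2}}\rceil$ iterations. Starting from the origin, repeated halving reaches accuracy $\delta'=\max\{\delta,1/p\}$ in

$$O\big(1/\delta'+\sqrt\kappa\log(1/\delta')\big)$$

iterations. This suffices when $\delta\ge1/p$.

Otherwise, continue with Algorithm 1 on $F_{\delta/2}$, using $R=2/p$ and $\Lambda=5/\delta^2$. The latter is valid because $\kappa\le p^2\le\delta^{-2}$. By Theorem 1 it suffices that

$$180\,p^{-4}\delta^{-2}e^{-k/(8p)}\le\delta^2/8.$$

This takes $O(p\log(1+1/(p\delta)))$ further iterations. The resulting upper bound holds for every $\delta\le1/2$.

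*Upper bound in (b).* For $\epsilon=0$, use (a) with $\kappa=1$, noting that $\log(1/\delta)\le p\log(1+1/(p\delta))\le1/\delta$.

For $\epsilon>0$, it suffices by (4) to approximate $w^*$. Problem (3) is an instance of (1) with $\kappa=1$, and envelopes of $g_i^{\epsilon'}$ are envelopes of $g_i$. The preceding algorithm therefore gives the claim if $m=p$ or $\delta\ge1/m$.

In the remaining case it reaches accuracy $1/m$ in $O(m)$ iterations. The condition number of $\Phi$ is then at most $1+m^2$. By (5), each further halving of the distance takes $O(m)$ steps of AGM.

*Lower bound in (b).* Put $\gamma_m=\min\{1/m,1/60\}$. Theorem 2 applies to every $\gamma\in[\gamma_m,1/60]$. An iteration contains two informative calls, so a successful algorithm needs

$$k\ge\frac1{2C\gamma}\log\frac{c\gamma}\delta$$

iterations, where we may assume $c\le1$. Let $\delta_0=c^2/240$ and $\gamma=\max\{\gamma_m,4\delta/c^2\}$. Then $c\gamma/\delta\ge2\sqrt{\gamma/\delta}$, and hence

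$$k\ge\frac1{4C\gamma}\log\Big(1+\frac\gamma\delta\Big).$$

The right side is decreasing in $\gamma$. If $\gamma=\gamma_m\le1/m$, the claim follows. Otherwise the bound is $\Omega(1/\delta)$, and $1/\delta\ge m\log(1+1/(m\delta))$.

*Proof of (c).* Choose $\mu\epsilon=1/(\kappa-1)$, $\gamma=\gamma_m$, and $M=\mu R/\gamma$. Run the method on $\Phi$, at two proximal calls per evaluation. If it returns $\hat w$, output $\hat x=\mathrm{prox}_{\epsilon'g_1}(\hat w)$.

By Theorem 2 and (4), some instance has $\|w^*\|\le R$ and

$$\|\hat w-w^*\|\ge\|\hat x-x_1^*\|\ge cRe^{-C\gamma(2k+1)}.$$

Since $\gamma\le2/\min\{p,\sqrt\kappa\}$, this proves (c).

*Lower bound in (a).* Take $f_i=\frac\mu2\|\cdot\|^2$ and the instance from (b) with $\epsilon=0$. Multiply $g_1,g_2$ by $n/2$, and set the other $g_i$ to zero. This gives the first term, which dominates the second up to a constant when $\kappa<3601$.

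For larger $\kappa$, take the function $F$ from (c) with $R=M/\mu$, scaled to be $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient. Set $f_1=nF-(n-1)\frac\mu2\|\cdot\|^2$, keep the other $f_i$, and let all $g_i$ vanish. After decreasing $\delta_0$ if necessary, this gives the second term. □

### D. Proof of Theorem 4

By ignoring one coordinate, we may assume $p=2d$. Let $\mathcal V$ be the span of the first $d$ coordinate vectors. Call $x\ne0$ a *key* for a subspace $\mathcal U$ if its distances to $\mathcal U$ and to $\mathcal V$ are both at most $p^{-3}\|x\|$.

**Lemma 3.** *There is $c_1>0$ such that the following holds for large $p$. Let $\mathcal U$ be a uniformly random subspace of dimension $d+1$. An algorithm that adaptively submits at most $c_1p$ vectors $z$, and receives $P_{\mathcal U}z$ for each, submits a key with probability at most $1/8$.*

*Proof.* First suppose instead that $\dim\mathcal U=d$. Write $\mathcal U=\ker[A_1\ A_2]$ with independent standard Gaussian $d\times d$ blocks. The least singular value of $A_1$ is at most $t/\sqrt d$ with probability at most $2.35t$ [21, Thm. 3.3].

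So, with probability $1-o(1)$, it is at least $1/p$ and $\|[A_1\ A_2]\|\le p$. Then every $v\in\mathcal V$ has $\mathrm{dist}(v,\mathcal U)\ge p^{-2}\|v\|$, and no key exists.

Now compare the transcripts for dimensions $d$ and $d+1$. By linearity, assume each query $z$ is a unit vector orthogonal to all earlier queries and answers. After $j$ queries, these vectors almost surely span $j$ dimensions of $\mathcal U$ and $j$ dimensions of $\mathcal U^\perp$. By rotational invariance, the rest of $\mathcal U$ is uniform in their orthogonal complement.

The next answer is therefore $Bz+\sqrt{B(1-B)}\,w$, where $w$ is a uniform unit vector orthogonal to $z$ and to the past. With $a=(d-j)/2$, the independent variable $B$ has law $\mathrm{Beta}(a,a)$ in dimension $d$, and law $\mathrm{Beta}(a+\frac12,a-\frac12)$ in dimension $d+1$.

The likelihood ratio is proportional to $\sqrt{B/(1-B)}$. Under $\mathrm{Beta}(a,a)$, this variable has mean at least $1$ by symmetry, and second moment $a/(a-1)$. The likelihood ratio of the whole transcript thus has second moment at most $e^{O(c_1)}$.

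For small $c_1$, the two transcripts are within total variation distance $1/16$. Whether a key was submitted is determined by the transcript, so the lemma follows. □

*The instance.* Put $\lambda=p^{-8}$ and $S=\lfloor\log(1/\delta)/(88\log p)\rfloor\ge1$. Draw independent subspaces $\mathcal U_1,\dots,\mathcal U_S$ as in Lemma 3.

Define layers $l=0,\dots,2S$. For even $l$, let $Q_1^l=Q_2^l=\frac12\|\cdot\|^2$. For $l=2s-1$, let

$$Q_1^l(x)=\tfrac12\mathrm{dist}(x,\mathcal U_s)^2+\tfrac\lambda2\|x\|^2,\qquad Q_2^l(x)=\tfrac12\mathrm{dist}(x,\mathcal V)^2+\tfrac\lambda2\|x\|^2-\langle e_1,x\rangle.$$

Let $\xi_l$ minimize $Q_1^l+Q_2^l$, so that $\|\xi_l\|\le1/\lambda$. Let $T_i^l$ be the affine tangent of $Q_i^l$ at $\xi_l$. Set $H_i^{2S}=Q_i^{2S}$ and

$$H_i^l(x)=\max\Big\{Q_i^l(x),\ T_i^l(x)+\frac\lambda8+\frac{\lambda^5}8H_i^{l+1}\Big(\frac{x-\xi_l}{\lambda^2}\Big)\Big\}.\tag{10}$$

Assume inductively that $|H_i^{l+1}(x)|\le2\|x\|^2+2$, and write $v=x-\xi_l$. After subtracting $T_i^l$, the first entry in (10) lies in $[\frac\lambda2\|v\|^2,\|v\|^2]$. The second is within $\frac\lambda4\|v\|^2+\frac{\lambda^5}4$ of $\frac\lambda8$.

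So the first entry is strictly larger when $\|v\|\ge1$, and the second is strictly larger when $\|v\|\le\sqrt\lambda/4$. Also $Q_i^l\le H_i^l\le Q_i^l+\lambda$, which closes the induction.

Let $g_i=H_i^0$ on the unit ball and $g_i=\|\cdot\|-\frac12$ outside it. These functions are convex and $1$-Lipschitz. Let $B_l$ be the open unit ball around $\xi_l$ in the coordinates of layer $l$, viewed in the original space. The preceding estimates give three properties.

- The balls are nested, and $B_l$ has radius $\lambda^{2l}$.
- Near any point outside $B_l$, ending the recursion at layer $l$ does not change $g_i$.
- On $B_l$, the function $g_i$ is an affine function plus a positive multiple of $H_i^l$. The affine function and the coordinates depend only on earlier layers.

Each sum $T_1^l+T_2^l$ is constant, so the center $\bar x$ of $B_{2S}$ minimizes $g_1+g_2$. On the unit ball, each $g_i$ is strongly convex with constant $\nu=(\lambda/8)^{2S}$.

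By scaling, we may take $M=1$ and $\mu=\nu\lambda^{4S}/2$. Then $\|x^*\|\le\|\bar x\|<1$ and $\|x^*-\bar x\|<\mu/\nu=\lambda^{4S}/2$. Since $\delta\le\lambda^{11S}\le\mu\lambda^{4S}/2$, every $\delta$-accurate point lies in $B_{2S}$.

*Every point of $B_{2s-1}$ is usually a key.* A unit vector $u$ spanning $\mathcal U_s\cap\mathcal V$ has a uniformly random direction in $\mathcal V$. Thus $|\langle u,e_1\rangle|\ge1/p$ with probability $1-o(1)$. The point $\xi=\xi_{2s-1}$ solves

$$(P_{\mathcal U_s^\perp}+P_{\mathcal V^\perp}+2\lambda I)\xi=e_1.$$

Pairing with $u$ gives $\|\xi\|\ge p^7/2$ on this event. Pairing with $\xi$ shows that its distances to both subspaces are at most $\|\xi\|^{1/2}$. Hence every point within distance $1$ of $\xi$ is a key.

*Counting calls.* Treat the output as the answer to call $k+1$. Let $k_s$ be the first call whose answer lies in $B_{2s-1}$, with $k_s=\infty$ if there is none, and put $k_0=1$.

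Proximal points are characterized by local optimality. So $k_{s-1}$ and all earlier answers depend only on $\mathcal U_1,\dots,\mathcal U_{s-1}$ and the algorithm's randomness. Condition on these, and put $l=2s-2$. We simulate calls from $k_{s-1}$ onward.

1. Solve the call with the recursion ended at layer $l$. This function is known. If the result lies outside $B_l$, it is the true answer.

2. Otherwise the true answer lies in $B_l$, and is a proximal point of $H_i^l$ at a known argument $z'$. Compute instead the proximal point $\tilde x$, and its value, with the recursion ended at layer $l+1$. For $i=2$ this function is known. For $i=1$ it depends only on $\|x\|$ and $\|P_{\mathcal U_s}x\|$, so the single product $P_{\mathcal U_s}z'$ suffices.

3. Submit $\tilde x$, in the coordinates of layer $l+1$, as a possible key. Unless $\tilde x\in B_{l+1}$, it is the true answer.

The final output is submitted in the same way. The simulation uses at most two products per call and is correct before call $k_s$. At that call it submits a point of $B_{2s-1}$.

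Call $s$ *short* if $k_s<\infty$ and $k_s-k_{s-1}+1\le c_1p/2$. By Lemma 3, each $s$ is short with probability at most $1/8+o(1)\le1/4$. By Markov's inequality, at most $S/2$ indices are short with probability at least $1/2$.

This event intersects the success event, on which all $k_s\le k+1$. Therefore $k\ge\frac S2\big(\frac{c_1p}2-1\big)$, which proves the theorem. □
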